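# Limits of grid-forming frequency shaping control in large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-forming frequency shaping control removes the frequency Nadir from the coherent dynamics of a power network, which describes the limit of infinitely strong lines. We determine how accurately the true Center of Inertia frequency can be shaped when the algebraic connectivity is only known to be at least $\lambda$. We consider a linearized lossless network with $n$ identical generators and a generic first-order target. Its $n$ inverters run a common linear law whose virtual inertia is within a factor of two of the nominal value. The error is the worst case over networks and over the bus at which a power step occurs. For large $n$, the smallest error of a law with $k\ge2$ states has exact order $\min\{1,n^{1/k}/\lambda\}$. With no limit on the number of states it has exact order $\min\{1,\ln^2 n/\lambda\}$, and centralized linear control with full knowledge of the network cannot improve this order. Explicit passive laws attain both rates. The original law has two states and is optimal in its class, up to a constant, when $\lambda\ge\sqrt n$. When $\lambda=o(\sqrt n)$, its worst-case Nadir is an unbounded multiple of the steady-state deviation.

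## I. Introduction

Inverters need not imitate the synchronous generators that they replace. Frequency shaping control uses this freedom to give the system frequency a first-order response to a power imbalance, and hence no Nadir. It was developed for grid-following storage in [2] and for grid-forming inverters by Jiang, Bernstein, Vorobev, and Mallada [1]. Later work treats a weakly coupled inverter [3], oscillation damping [4], and the allocation of control resources [5].

In the grid-forming design, an inverter cancels the turbine dynamics of a generator at a different bus. The cancellation is exact for the coherent dynamics, which serves as a proxy for the Center of Inertia (CoI) frequency. The two agree on every network when all bus dynamics are proportional [6], but the design breaks proportionality on purpose. Bounding their difference without proportionality was posed as a question in [7]. Coherence is known to emerge on compact frequency sets as the connectivity grows, even if the network grows too [8]. The time-domain theorem of [8] does not cover steps, and time-domain bounds for individual bus frequencies are given in [9]. These works analyze given bus dynamics. To our knowledge, they leave open how much connectivity shaping needs in a large network, and whether another law needs less.

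We answer both questions up to constant factors, for $n$ identical generators and $n$ inverters with a common linear law. Let $E_k(n,\lambda)$ be the least worst-case CoI error of a law with at most $k$ states, over networks with algebraic connectivity at least $\lambda$. Under the assumptions of Section II, for large $n$ and all $\lambda>0$,

$$
E_k(n,\lambda)\asymp\min\Big\{1,\frac{n^{1/k}}{\lambda}\Big\}\quad(k\ge2\text{ fixed}),\qquad 
E_\infty(n,\lambda)\asymp\min\Big\{1,\frac{\ln^2n}{\lambda}\Big\}.\tag{1}
$$

We first prove the upper bounds with a passive *crossover law*, which shapes the response at low frequencies and imitates a generator at high frequencies. We then construct a network that amplifies any high-frequency mismatch between inverters and generators by a factor of order $\sqrt n$. A law with $k$ states can suppress this mismatch only at a limited rate, which gives the first lower bound. We finally show that the travel time of a disturbance in the same network gives the second lower bound, even for centralized control.

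## II. Power System Model

We use the model of [1] with $N=2n$ buses, split into a generator set $\mathcal G$ and an inverter set $\mathcal I$ of size $n$ each. A hat denotes a Laplace transform and $\mathrm j$ the imaginary unit. We write $\|\cdot\|_\infty$ for the supremum over time, and $|\cdot|_p$ for the vector $p$-norm and its induced matrix norm.

*1) Bus Dynamics:* Each bus maps its net power imbalance to its frequency deviation. Every generator has the transfer function $1/Y_{\rm G}$, where

$$Y_{\rm G}(s)=ms+d+G(s),\qquad G(s)=\frac{\rho}{\tau s+1}.$$

The inertia $m$, damping $d$, inverse droop $\rho$, and turbine time constant $\tau$ are positive. Every inverter has the transfer function $1/Y_{\rm I}$. The coherent dynamics per generator–inverter pair is $\hat h_{\rm c}:=1/(Y_{\rm G}+Y_{\rm I})$. The grid-forming frequency shaping (GF-FS) law of [1] makes it equal to the target $1/(as+b)$ by choosing

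$$Y_{\rm FS}:=(a-m)s+(b-d)-G.$$

**Assumption 1 (Target).** *We have $a>m$, $b>d+\rho$, and $\beta:=b-ad/m\neq0$.*

The first two conditions are those of [1] for positive virtual inertia and stability. The third excludes only targets whose ratio $b/a$ equals $d/m$.

**Definition 1 (Admissible law).** *A real rational $Y_{\rm I}$ is admissible if $Y_{\rm I}-m_{\rm I}s$ is proper for some virtual inertia $m_{\rm I}\in[(a-m)/2,\,2(a-m)]$. Its order is the McMillan degree of $1/Y_{\rm I}$. We set $\mu:=m_{\rm I}/m$ and call $\phi:=Y_{\rm I}-\mu Y_{\rm G}$ the mismatch.*

GF-FS has order two and mismatch $\phi_{\rm FS}=\beta-(a/m)G$.

*2) Network Dynamics:* The power flows are $L\hat\omega/s$, where $\omega$ is the vector of frequency deviations. The matrix $L$ is the Laplacian of an undirected graph with nonnegative weights, and its algebraic connectivity is $\lambda_2(L)$.

*3) Closed-Loop Dynamics:* Let $Y$ be diagonal, with entries $Y_{\rm G}$ on $\mathcal G$ and $Y_{\rm I}$ on $\mathcal I$. The transfer matrix from power injections to $\omega$ is $\hat T=(Y+L/s)^{-1}$.

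Let $\gamma$ have entries $1/(1+\mu)$ on $\mathcal G$ and $\mu/(1+\mu)$ on $\mathcal I$, so that $\gamma^T\omega$ is $n$ times the CoI frequency. Denote by $x_i(t)$ the value of $\gamma^T\omega(t)$ after a unit step at bus $i$. As in [6], its Nadir is $\|x_i\|_\infty$. Since $\hat T$ is symmetric, the vector $x=(x_i)$ satisfies

$$(sY+L)\hat x=\gamma.\tag{2}$$

The desired response is $x^\star(t):=(1-e^{-bt/a})/b$.

**Definition 2 (Shaping error).** *The error of an admissible law is*

$$E:=\sup_{L:\ \lambda_2(L)\ge\lambda}\ \max_i\|x_i-x^\star\|_\infty .$$

*Its infimum over laws of order at most $k$ is $E_k(n,\lambda)$, and its infimum over all orders is $E_\infty(n,\lambda)$. The law may depend on $n$ and $\lambda$.*

It is useful to compare $x$ with the scaled generator response $\hat x_{\rm G}:=1/((1+\mu)sY_{\rm G})$. By (2), $u:=x-x_{\rm G}\mathbf 1$ satisfies

$$sY_{\rm G}\hat u_i+(L\hat u)_i=0\quad(i\in\mathcal G),\qquad sY_{\rm I}\hat u_i+(L\hat u)_i=-s\phi\,\hat x_{\rm G}\quad(i\in\mathcal I).\tag{3}$$

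Thus the *imitation law* $Y_{\rm I}=\mu Y_{\rm G}$ gives $x_i=x_{\rm G}$ on every network, as is known from [6].

Throughout, $c,C>0$ denote constants that may change from line to line, and $n$ is sufficiently large. These constants, the threshold on $n$, and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $m,d,\rho,\tau,a,b$. In statements about a fixed order $k$, they may also depend on $k$.

## III. Crossover Frequency Shaping Control

Equation (3) shows that the network affects the CoI only through the mismatch. Shaping requires a mismatch at low frequencies, so we keep it there and filter it out at high frequencies.

For $\alpha\ge0$, an integer $r\ge0$, and a constant $\kappa\in(0,1]$, let

$$F(s):=\frac{1}{(1+\alpha s)(1+\kappa\alpha s/r)^r},\qquad \bar\alpha:=-F'(0)\in[\alpha,2\alpha],$$

where the second factor is omitted if $r=0$. The *crossover law* is

$$m_{\rm I}=a-m+\bar\alpha\beta,\qquad Y_{\rm I}=\mu Y_{\rm G}+F\tilde\phi,\qquad 
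\tilde\phi:=\phi_{\rm FS}+\bar\alpha\Big(s\phi_{\rm FS}-\frac\beta mY_{\rm G}\Big).\tag{4}$$

The terms in $\bar\alpha$ compensate for the lag of the filter. The expression in parentheses is proper and has no pole other than $-1/\tau$. Hence the law has order at most $r+3$. For $\alpha=0$ it is GF-FS.

**Lemma 1 (Passivity and stability).** *There are constants $\kappa,\alpha_0\in(0,1]$ such that, for all $r\ge0$ and $\alpha\le\alpha_0$, the law (4) is admissible and*

$$\operatorname{Re}Y_{\rm I}(s)\ge c,\qquad |Y_{\rm I}(s)-m_{\rm I}s|\le C\qquad(\operatorname{Re}s\ge0).\tag{5}$$

*On every connected network the closed loop is internally stable, apart from a uniform shift of all angles. The impulse responses satisfy $|T(t)|_2\le C$ and $|h_{\rm c}(t)|\le C$.*

*Proof.* Admissibility for small $\alpha$ and the second bound in (5) follow directly from (4). For $s=\mathrm j\nu$ we have $|F-(1+\alpha s)^{-1}|\le\kappa$ and $|(1-F)G|\le\bar\alpha|sG|\le C\alpha$. Therefore

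$$Y_{\rm I}-m_{\rm I}s=\Big(\frac am-1\Big)d-G+\frac{\beta}{1+\alpha s}+O(\alpha+\kappa).$$

Put $z:=1/(1+\alpha^2\nu^2)$. If $\alpha\le\tau$, then $\operatorname{Re}G\le\rho z$, so

$$\operatorname{Re}Y_{\rm I}\ge(1-z)\Big(\frac am-1\Big)d+z(b-d-\rho)-C(\alpha+\kappa).$$

By Assumption 1, this is at least $c$ for small $\kappa$ and $\alpha_0$. The bound extends to the right half-plane because $Y_{\rm I}-m_{\rm I}s$ is stable and proper.

It follows that the Hermitian part of $Y+L/s$ is at least $cI$ for $\operatorname{Re}s\ge0$, $s\ne0$. Thus $\hat T$ is bounded there, and $\det(sY+L)$ has no zero there. Its zero at $s=0$ is simple by the matrix-tree theorem and corresponds to the angle shift. The denominators of $Y$ are Hurwitz, which proves stability.

Finally, $T(t)=\frac2\pi\int_0^\infty\operatorname{Re}\hat T(\mathrm j\nu)\cos(\nu t)\,d\nu$, where $\operatorname{Re}\hat T(\mathrm j\nu)$ is positive semidefinite. Hence $|T(t)|_2\le|T(0^+)|_2=1/\min\{m,m_{\rm I}\}$. The same argument applies to $h_{\rm c}$. ∎

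We fix these $\kappa$ and $\alpha_0$. Note that (5) also gives $|\hat h_{\rm c}(\mathrm j\nu)|\le C/(1+|\nu|)$.

**Lemma 2 (Error of the crossover law).** *There is a constant $c_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $\nu_0:=\sqrt{c_0\lambda}/5\ge1$. For each $|\nu|\le2\nu_0$, choose $p=p(\nu)$ with*

$$2\le p\le\frac{c_0\lambda}{1+\nu^2}.\tag{6}$$

*Then, with $C$ independent of $r$ and $\alpha$,*

$$E\le C\alpha^2+\frac C\lambda\Big(\ln N+\sup_{|\nu|\le2\nu_0}|F(\mathrm j\nu)|\,p^2N^{1/p}+(r+1)\sqrt N\,|F(\mathrm j\nu_0)|\Big).\tag{7}$$

*Proof.* **The coherent response.** Let $\hat x_{\rm c}:=\hat h_{\rm c}/s$, $F_1:=(1-F)/s$, and $F_2:=(\bar\alpha-F_1)/s$. The filter $F$ is the Laplace transform of the distribution of a sum $X$ of independent exponential variables, with $\mathbb EX=\bar\alpha$ and $\mathbb EX^2\le2\bar\alpha^2$. The impulse responses of $F_1$ and $F_2$ are therefore nonnegative, with integrals $\bar\alpha$ and $\mathbb EX^2/2$. From (4),

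$$Y_{\rm G}+Y_{\rm I}-(as+b)=\frac{\bar\alpha\beta}{m}\,sF_1Y_{\rm G}+s^2(F_2-\bar\alpha F_1)\phi_{\rm FS}.\tag{8}$$

Consequently,

$$\hat x^\star-\hat x_{\rm c}=\hat h_{\rm c}\left[\frac{\beta Y_{\rm G}}{m(as+b)}\,\bar\alpha F_1+\frac{s\phi_{\rm FS}}{as+b}\,(F_2-\bar\alpha F_1)\right].$$

Both fractions are fixed, stable, and proper. So the impulse response of the bracket has $L^1$ norm at most $C\alpha^2$, and Lemma 1 gives $\|x_{\rm c}-x^\star\|_\infty\le C\alpha^2$.

**The network term.** Let $\chi$ have entries $1$ on $\mathcal G$ and $-1$ on $\mathcal I$, and put $\psi:=\hat h_{\rm c}F\tilde\phi/(1+\mu)$. Then $\hat h_{\rm c}Y\mathbf 1=\gamma-\psi\chi$, so (2) gives

$$\hat x-\hat x_{\rm c}\mathbf 1=\psi\theta,\qquad\theta:=(sY+L)^{-1}\chi.$$

We have $|\psi(\mathrm j\nu)|\le C|F(\mathrm j\nu)|/(1+|\nu|)$. The impulse response of $\psi$ is bounded by $C$, since that of $F\tilde\phi$ is a measure of total variation at most $C$.

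Let $L^\dagger$ be the pseudoinverse of $L$. The matrix $e^{-tL}-\mathbf 1\mathbf 1^T/N$ has 2-norm at most $e^{-\lambda t}$. It has $\infty$-norm at most $2$, because $e^{-tL}$ is stochastic. By Riesz–Thorin interpolation [10], its $p$-norm is at most $2e^{-2\lambda t/p}$ for $p\ge2$. Integration over $t$ gives

$$|L^\dagger|_p\le p/\lambda.\tag{9}$$

Let $s=\mathrm j\nu\ne0$ and $\Pi:=I-n^{-1}\mathbf 1(\gamma-\psi\chi)^T$. Then $|\Pi|_p\le C$ and $\Pi\mathbf 1=0$. Summing the equations for $\theta$ gives $\mathbf 1^TY\theta=0$, so $\Pi\theta=\theta$. Hence

$$\theta=\Pi L^\dagger\chi-\Pi L^\dagger sY\theta .$$

By (5) and (9), $|\Pi L^\dagger sY|_p\le Cp(1+\nu^2)/\lambda$. Choose $c_0$ so that this is at most $1/2$ under (6). Then $|\theta|_p\le CpN^{1/p}/\lambda$.

Next, $\Pi L^\dagger\chi=\vartheta+n^{-1}\psi\,(\chi^TL^\dagger\chi)\mathbf 1$, where $\vartheta:=(I-n^{-1}\mathbf 1\gamma^T)L^\dagger\chi$ does not depend on $s$. Taking $p=\ln N$ in (9) gives $|\vartheta|_\infty\le C\ln N/\lambda$. Since $\chi^TL^\dagger\chi\le N/\lambda$, we obtain

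$$|\theta-\vartheta|_\infty\le\frac{2|\psi|}{\lambda}+\frac{Cp^2(1+\nu^2)N^{1/p}}{\lambda^2},\qquad0<|\nu|\le2\nu_0.\tag{10}$$

In particular, $\psi\theta$ has no pole at zero and can be inverted on the imaginary axis.

Let $\xi(\nu)$ equal $1$ for $|\nu|\le\nu_0$, equal $0$ for $|\nu|\ge2\nu_0$, and be linear in between. Split

$$\psi\theta_i=\xi\psi\vartheta_i+\xi\psi(\theta_i-\vartheta_i)+\Psi\,(\hat T\chi)_i,\qquad\Psi:=\frac{(1-\xi)\psi}{\mathrm j\nu}.$$

The inverse transform of $\xi$ is a de la Vallée Poussin kernel, whose $L^1$ norm is at most $3$. So the first term contributes at most $C\ln N/\lambda$ in the time domain. By (10), the integral of the modulus of the second term is at most $C\lambda^{-1}(1+\sup|F|p^2N^{1/p})$.

For the third term, put $f_0:=|F(\mathrm j\nu_0)|$. For $|\nu|\ge\nu_0$ we have

$$|F|\le f_0,\qquad |F'|\le\frac{(r+1)f_0}{|\nu|},\qquad|\tilde\phi'|\le\frac C{\nu^2},\qquad|\hat h_{\rm c}'|\le\frac{C(r+1)}{\nu^2}.$$

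Thus $|\Psi|\le Cf_0/\nu^2$ and $|\Psi'|\le C(r+1)f_0/|\nu|^3$. Apply the Cauchy–Schwarz inequality with weight $1+\nu_0^2t^2$, followed by Plancherel's theorem. The inverse transform of $\Psi$ then has $L^1$ norm at most

$$C\nu_0^{-1/2}\big(\|\Psi\|_{L^2}+\nu_0\|\Psi'\|_{L^2}\big)\le C(r+1)f_0/\lambda.$$

Since $|(T(t)\chi)_i|\le C\sqrt N$ by Lemma 1, this proves (7). ∎

**Theorem 1 (Achievable shaping error).** *Let Assumption 1 hold and let $n$ be large. For every $\lambda>0$ and every fixed $k\ge2$,*

$$E_k(n,\lambda)\le C\min\{1,n^{1/k}/\lambda\},\qquad E_\infty(n,\lambda)\le C\min\{1,\ln^2n/\lambda\}.$$

*The bounds are attained by laws that satisfy (5), and order $\lceil\ln N\rceil+3$ suffices for the second. GF-FS has $E\le C\sqrt n/\lambda$ whenever $\lambda\ge C$.*

*Proof.* The imitation law has order two, satisfies (5), and has error $\|x_{\rm G}-x^\star\|_\infty\le C$. So we may assume that $\lambda$ exceeds a large constant times $n^{1/k}$ or $\ln^2n$, respectively. This ensures $\alpha\le\alpha_0$ and $\nu_0\ge1$ below.

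For GF-FS, and hence for $k=2$, use (7) with $\alpha=r=0$ and $p=2$. This needs only $\nu_0\ge1$.

For $k\ge3$, take $r=k-3$ and $\alpha^2=n^{1/k}/\lambda$. Use $p=k$ where (6) permits it, and $p=2$ elsewhere. At the latter frequencies, and at $\nu_0$, we have $|\nu|\ge c\sqrt\lambda$. There,

$$\sqrt N\,|F(\mathrm j\nu)|\le C\sqrt n\,(\alpha|\nu|)^{2-k}\le Cn^{1/k}.$$

Every term of (7) is now $O(n^{1/k}/\lambda)$.

For unrestricted order, take

$$r=\lceil\ln N\rceil,\qquad\alpha=\frac{3r}{\kappa\nu_0},\qquad\frac1p=\frac1{\ln N}+\frac{1+\nu^2}{c_0\lambda}.$$

Then (6) holds and $p\le\ln N$. With $y:=\nu^2/\nu_0^2\in[0,4]$, we have $N^{1/p}\le e^2N^{y/25}$. Concavity of the logarithm gives $|F|\le(1+9y)^{-r/2}\le N^{-y/25}$. Also $|F(\mathrm j\nu_0)|\le10^{-r/2}\le1/N$. Every term of (7) is now $O(\ln^2n/\lambda)$. ∎

**Remark 1 (Steady state and required information).** By (8), the crossover law has exactly the prescribed steady state $1/b$. Its tuning uses the data needed by GF-FS, together with $n$ and $\lambda$.

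## IV. Limitation Analysis

In this section, we show that neither bound of Theorem 1 can be improved in order. Both proofs use a network of geometrically growing layers. The reduction of such layers to a chain is familiar from quantum walks [11]. Our choice of the two end ratios is inspired by the weak end couplings used for state transfer in spin chains [12].

**Definition 3 (Layered network).** *Given $\mu$ and $\nu>0$, let $\Delta:=m\nu^2$. Let $\ell$ be the largest integer with $\ell^24^\ell\le\min\{1,\mu\}\,n/8$. Set*

$$w_{-1}=0,\quad w_0=1,\quad w_q=\ell2^q\ \ (1\le q<2\ell),\quad w_{2\ell}=\ell^24^\ell,\quad w_{2\ell+1}=\mu n.$$

*For $0\le q\le2\ell$, layer $q$ contains $n_q:=w_{q-1}+w_q$ generators. Layer $2\ell+1$ contains the remaining $n_{2\ell+1}$ generators, and layer $2\ell+2$ contains all $n_{2\ell+2}=n$ inverters. Every bus of layer $q$ is joined to every bus of layer $q+1$, with equal weights that sum to $\Delta w_q$. The single bus of layer $0$ is called $o$.*

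We have $w_{q+1}\ge2w_q$, and hence $n/2\le n_{2\ell+1}\le n$. Moreover, $\ell\asymp\ln n$ and $\ell2^\ell\asymp\sqrt n$. Every bus in layers $0,\dots,2\ell$ has weighted degree $\Delta$. We write

$$\zeta(s):=1+sY_{\rm G}(s)/\Delta.$$

**Lemma 3 (Connectivity).** *The layered network has $\lambda_2(L)\ge c\nu^2$.*

*Proof.* On vectors that sum to zero in each layer, $L$ acts as multiplication by the weighted degree, which is at least $\min\{1,\mu\}\Delta$. The orthogonal complement consists of vectors $f$ with a constant value $f_q$ in layer $q$. For these,

$$\sqrt{w_q}\,|f_q-f_{2\ell+2}|\le\sum_{q'=q}^{2\ell+1}2^{-(q'-q)/2}\sqrt{w_{q'}}\,|f_{q'}-f_{q'+1}|.$$

Since $n_q\le Cw_q$ for $q\le2\ell+1$, Young's convolution inequality gives $\sum_qn_q(f_q-f_{2\ell+2})^2\le Cf^TLf/\Delta$. If $f\perp\mathbf 1$, the left side is at least $|f|_2^2$. ∎

**Lemma 4 (Amplification of the mismatch).** *Consider an admissible law on the layered network with $\nu\ge C\ln n$. Suppose that all $x_i$ are bounded and that $s=1+\mathrm j\nu$ is not a pole of $Y_{\rm I}$. Then both $\|x_o\|_\infty$ and $\|x_o-x^\star\|_\infty$ are at least*

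$$\nu^{-2}\big(c\sqrt n\,\min\{1,|\phi(s)|\}-C\big).$$

*Proof.* At this $s$ we have $|\zeta|\le C/\nu\le1/\ell$. Let $U_q$ be the average of $\hat u_i(s)$ over layer $q$, and put $U:=|U_0|$. Summing (3) over each layer gives

$$w_qU_{q+1}=\big(w_{q-1}+w_q+n_q(\zeta-1)\big)U_q-w_{q-1}U_{q-1}\qquad(0\le q\le2\ell+1),\tag{11}$$

$$(s\phi+\mu\Delta\zeta)U_{2\ell+2}-\mu\Delta U_{2\ell+1}=-s\phi\,\hat x_{\rm G}.\tag{12}$$

For $q\le2\ell$, the coefficient of $U_q$ in (11) is $(w_{q-1}+w_q)\zeta$. The cases $q=0,1$ give $|U_1|=|\zeta|U$ and $|U_2|\le2U/\ell$. For $2\le q<2\ell$, the numbers $y_q:=2^{q/2}|U_q|$ satisfy

$$y_{q+1}\le3|\zeta|y_q+y_{q-1}.$$

Induction yields $y_q\le(1+3/\ell)^{2\ell}\,4U/\ell\le CU/\ell$ for $1\le q\le2\ell$. Summing the recursion over even $q$ then yields $y_{2\ell-1}\le C|\zeta|U$. Hence

$$|U_{2\ell}|\le CU/\sqrt n,\qquad|U_{2\ell-1}|\le C\ell|\zeta|U/\sqrt n.$$

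Since $w_{2\ell-1}/w_{2\ell}=1/(2\ell)$, the last two cases of (11) give

$$|U_{2\ell+1}|\le C|\zeta|U/\sqrt n,\qquad|U_{2\ell+2}|\le CU/\sqrt n.$$

The left side of (12) therefore has modulus at most $C\nu(1+|\phi|)U/\sqrt n$. The right side has modulus at least $c|\phi|/\nu$. Thus $U\ge c\sqrt n\,\nu^{-2}\min\{1,|\phi|\}$.

Finally, $\hat x_{\rm G}(s)$ and $\hat x^\star(s)$ are $O(\nu^{-2})$, and every bounded signal $f$ satisfies $|\hat f(1+\mathrm j\nu)|\le\|f\|_\infty$. ∎

An accurate law must therefore have a small mismatch at high frequencies. At low frequencies, however, its mismatch must be close to

$$\phi^\star:=Y_{\rm FS}-\mu Y_{\rm G}=a_\mu s+b_\mu-(1+\mu)G,$$

where $a_\mu:=a-(1+\mu)m$ and $b_\mu:=b-(1+\mu)d$. Since $b_\mu-(d/m)a_\mu=\beta\ne0$,

$$c\le|a_\mu|+|b_\mu|\le C.\tag{13}$$

**Lemma 5 (Limited roll-off).** *For each $k\ge2$ there are $\eta>0$ and $\sigma_0\ge1$ with the following property. Suppose that an admissible law of order at most $k$ has $E\le\eta/\sigma^2$, where $\sigma\ge\sigma_0$. Then for every $\nu_1\ge\sigma$ there is $\nu\in[\nu_1,2\nu_1]$ such that $1+\mathrm j\nu$ is not a pole of $Y_{\rm I}$ and*

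$$|\phi(1+\mathrm j\nu)|\ge c\,(\sigma/\nu_1)^{k-2}.$$

*Proof.* On the complete graph $L=\Lambda(I-\mathbf 1\mathbf 1^T/N)$, equation (2) gives, for $i\in\mathcal G$,

$$\hat x_i=\frac{\gamma_isY_{\rm I}+\Lambda/2}{s^2Y_{\rm G}Y_{\rm I}+\Lambda s(Y_{\rm G}+Y_{\rm I})/2}.$$

As $\Lambda\to\infty$, this tends to $\hat h_{\rm c}/s$ at all but finitely many $s$. By continuity, $|\hat h_{\rm c}-(as+b)^{-1}|\le E$ for all real $s>0$. For small $\eta$ it follows that

$$|Y_{\rm I}-Y_{\rm FS}|\le2E(as+b)^2\le C\eta\qquad(1\le s\le2\sigma).\tag{14}$$

For a polynomial $f=\sum_qf_qs^q$ and $z\ge1$, put $[f]_z:=\sum_q|f_q|z^q$. For degrees at most $k+1$, rescaling and compactness give

$$[f]_z\asymp\max_{s\in[z,2z]}|f(s)|\asymp\max_{\nu\in[z,2z]}|f(1+\mathrm j\nu)|,\qquad[fg]_z\asymp[f]_z[g]_z.$$

Let $Q$ be the denominator of $Y_{\rm I}$, so that $\deg Q\le k-1$. Define the polynomials

$$D:=(\tau s+1)Q\,(Y_{\rm I}-Y_{\rm FS}),\qquad A^\star:=(\tau s+1)\phi^\star,\qquad A:=A^\star Q+D=(\tau s+1)Q\phi.$$

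For $z\in\{1,\sigma\}$, (14) gives $[D]_z\le C\eta z[Q]_z$. The coefficients of $s^2$ and $s$ in $A^\star$ are $\tau a_\mu$ and $a_\mu+\tau b_\mu$, so (13) gives $[A^\star]_\sigma\ge c\sigma$. Hence, for small $\eta$,

$$[A]_1\le C[Q]_1,\qquad[A]_\sigma\ge c\sigma[Q]_\sigma.$$

Moreover, $D(-1/\tau)=\rho\,Q(-1/\tau)$, so $|Q(-1/\tau)|\le C\eta[Q]_1$. For small $\eta$, the nonconstant terms of $Q$ must then carry a fixed fraction of $[Q]_1$. This gives $[Q]_\sigma\ge c\sigma[Q]_1$.

The terms of $A$ of degree zero and one contribute at most $\sigma[A]_1\le C[Q]_\sigma$ to $[A]_\sigma$. For large $\sigma_0$, this is at most half of $[A]_\sigma$. Therefore

$$[A]_{\nu_1}\ge c\Big(\frac{\nu_1}\sigma\Big)^2\sigma[Q]_\sigma,\qquad
[(\tau s+1)Q]_{\nu_1}\le C\Big(\frac{\nu_1}\sigma\Big)^k\sigma[Q]_\sigma.$$

Choose $\nu\in[\nu_1,2\nu_1]$ at which $Q(1+\mathrm j\nu)\ne0$ and $|A(1+\mathrm j\nu)|$ is at least half its maximum. Dividing the two bounds proves the lemma. ∎

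We are now ready to prove the first lower bound.

**Theorem 2 (Limit for laws of fixed order).** *Let Assumption 1 hold and let $n$ be large.*

*(i) For every fixed $k\ge2$ and every $\lambda>0$, $E_k(n,\lambda)\ge c\min\{1,n^{1/k}/\lambda\}$.*

*(ii) For every $\lambda\ge\ln^2n$, there is a network with $\lambda_2(L)\ge\lambda$ on which GF-FS has $\max_i\|x_i\|_\infty\ge c\sqrt n/\lambda$.*

*Proof.* For (i), $E_k$ is nonincreasing in $\lambda$, so we may assume $\lambda\ge n^{1/k}$. Let $\nu_1:=C_1\sqrt\lambda$, where $C_1$ is so large that Lemma 3 gives $\lambda_2(L)\ge\lambda$ for all $\nu\ge\nu_1$. Put $\sigma:=\sigma_0\sqrt\lambda\,n^{-1/(2k)}$, which lies in $[\sigma_0,\nu_1]$ for large $n$.

If a law of order at most $k$ has $E>\eta/\sigma^2$, it satisfies the claimed bound. Otherwise, Lemma 5 supplies $\nu\in[\nu_1,2\nu_1]$ with $|\phi(1+\mathrm j\nu)|\ge cn^{-(k-2)/(2k)}$. Lemma 4 then gives $E\ge\nu^{-2}(cn^{1/k}-C)$, which proves (i).

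For (ii), take $\nu=C_1\sqrt\lambda$ with $C_1$ large enough for Lemmas 3 and 4. The responses are bounded by Lemma 1, and $|\phi_{\rm FS}(1+\mathrm j\nu)|\ge|\beta|/2$ for large $n$. Lemma 4 gives the claim. ∎

**Remark 2 (Tight connectivity alone does not remove the Nadir).** GF-FS has an exactly first-order coherent dynamics and the steady state $1/b$. Yet for any sequence $\lambda=o(\sqrt n)$, part (ii) applied to $\max\{\lambda,\ln^2n\}$ shows that its worst-case Nadir tends to infinity. This is consistent with [8], because the resonant frequency $\nu$ leaves every compact set.

We next remove the restrictions on order and information. A *centralized controller* replaces the diagonal inverter dynamics by any real rational $n\times n$ matrix, which may depend on $L$. Let $\hat H$ be the resulting block-diagonal matrix of bus transfer functions. We require only that $\hat T=(I+\hat HL/s)^{-1}\hat H$ exists. The CoI weight $m_{\rm I}$ is any given number in the range of Definition 1.

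The generator columns of the identity $\hat T(I+L\hat H/s)=\hat H$ show that the first equation in (3) still holds. This is the only closed-loop equation used below.

**Lemma 6 (Travel time).** *Consider a centralized controller on the layered network, with all $x_i$ bounded. There is a convex combination $\bar u$ of the $u_i$ such that, for $1\le\sigma\le c\nu$ and $s_0\in[2\sigma,3\sigma]$,*

$$|\hat{\bar u}(s_0)|\le e^{-c\ell\sigma/\nu}M,\qquad M:=\max_i\sup_{\operatorname{Re}s\ge\sigma}|\hat u_i(s)|.$$

*Proof.* The rows of $P:=I-L/\Delta$ in layers $0,\dots,2\ell$ are probability vectors. Hence $\bar u:=(P^{2\ell}u)_o$ is a convex combination of the $u_i$, and $|\hat{\bar u}|\le M$ for $\operatorname{Re}s\ge\sigma$.

By (3), $(P\hat u)_i=\zeta\hat u_i$ at every generator, so $\hat{\bar u}=\zeta^{2\ell}\hat u_o$. For $s=\sigma+\mathrm jy$ with $y\in[0.9\nu,1.1\nu]$, we have $|\zeta|\le0.21+C\sigma/\nu\le1/2$. On this segment, $|\hat{\bar u}|\le4^{-\ell}M$.

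We now apply the Poisson inequality for bounded analytic functions, as in classical performance limitations [13]:

$$\ln|\hat{\bar u}(s_0)|\le\frac1\pi\int_{\mathbb R}\frac{s_0-\sigma}{(s_0-\sigma)^2+y^2}\,\ln|\hat{\bar u}(\sigma+\mathrm jy)|\,dy.$$

The kernel has total mass one, and its mass on the segment is at least $c\sigma/\nu$. ∎

**Theorem 3 (Limit for centralized linear control).** *Let Assumption 1 hold and let $m_{\rm I}$ lie in the range of Definition 1.*

*(i) For large $n$ and every $\lambda>0$, there is a network with $\lambda_2(L)\ge\lambda$ on which every centralized controller has*

$$\max_i\|x_i-x^\star\|_\infty\ge c\min\{1,\ln^2n/\lambda\}.$$

*In particular, $E_\infty(n,\lambda)$ obeys the same lower bound.*

*(ii) If $m_{\rm I}$ is fixed and $\lambda=o(\ln^2n)$, there is a sequence of networks with $\lambda_2(L)\ge\lambda$ on which every sequence of centralized controllers has*

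$$\liminf_{n\to\infty}\ \max_i\|x_i\|_\infty\ge\|x_{\rm G}\|_\infty.$$

*Proof.* For (i), we may assume $\lambda\ge\ln^2n$. Take the layered network with $\nu=C_1\sqrt\lambda$, so that $\lambda_2(L)\ge\lambda$. Put $\sigma:=K\nu/\ell$ for a large constant $K$. Then $\sigma\ge cK$, and Lemma 6 applies once $n$ is large. Define

$$\hat\delta:=\hat x^\star-\hat x_{\rm G}=-\frac{\phi^\star\,\hat x_{\rm G}}{as+b},\qquad B:=\frac{|a_\mu|\sigma+1}{\sigma^3}.$$

For $\operatorname{Re}s\ge1$ we have $|\hat\delta|\asymp|\phi^\star|/|s|^3$. Hence $|\hat\delta|\le CB$ on $\operatorname{Re}s\ge\sigma$. By (13), some $s_0\in\{2\sigma,3\sigma\}$ has $|a_\mu s_0+b_\mu|\ge c(|a_\mu|\sigma+1)$. Since $G(s_0)=O(1/\sigma)$, we get $|\hat\delta(s_0)|\ge cB$ for large $K$. These constants do not depend on $K$.

Suppose that $\max_i\|x_i-x^\star\|_\infty\le\eta/\sigma^2$ for some $\eta\le1$. Then $|\hat u_i-\hat\delta|\le\eta/\sigma^3\le\eta B$ on $\operatorname{Re}s\ge\sigma$, for every $i$. Lemma 6 gives

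$$(c-\eta)B\le|\hat{\bar u}(s_0)|\le Ce^{-cK}B.$$

This is impossible for a small constant $\eta$ and a large constant $K$. Thus the error exceeds $\eta/\sigma^2\ge c\ln^2n/\lambda$.

For (ii), take $\nu=C_1\sqrt{\max\{1,\lambda\}}$ with $C_1$ large, and $\sigma=1$. Then $\ell/\nu\to\infty$. Suppose that $\max_i\|x_i\|_\infty\le R$ along a subsequence. By Lemma 6, $\hat{\bar u}\to0$ on $[2,3]$.

The functions $x_{\rm G}+\bar u$ are convex combinations of the $x_i$, so they are bounded by $R$. A further subsequence therefore has a weak-$*$ limit in $L^\infty(0,\infty)$, also bounded by $R$. Its Laplace transform equals $\hat x_{\rm G}$ on $[2,3]$, so the limit is $x_{\rm G}$. Hence $\|x_{\rm G}\|_\infty\le R$. ∎

Theorems 1–3 together prove (1).

**Remark 3 (When imitation is optimal).** The imitation law attains the bound in part (ii) on every network. Thus, for $\lambda=o(\ln^2n)$ and a given virtual inertia, it has asymptotically the least worst-case CoI Nadir among the linear controllers considered here. Physically, an electromechanical wave [14] needs a time of order $\ell/\nu$ to reach the inverters from bus $o$.

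## V. Numerical Illustration

The following example is computed by hand. Take $m=10$, $d=1$, $\rho=20$, $\tau=5$, $a=20$, and $b=42$. The imitation law with $m_{\rm I}=10$ has the same initial slope and steady state as the target. By [6, Proposition 4], its Nadir is about $3.1/b$. Theorem 3 shows that, with this CoI weight, no linear controller can asymptotically guarantee less when $\lambda=o(\ln^2n)$.

GF-FS and the third-order crossover law with $r=0$ and $\alpha=0.05$ are

$$Y_{\rm FS}=10s+41-\frac{20}{5s+1},\qquad
Y_{\rm I}\approx12s+1.2+\frac{39.84}{0.05s+1}-\frac{20.04}{5s+1}.$$

The additional state low-pass filters most of the damping, and a small increase in inertia offsets the lag. With $\alpha$ tuned as in Theorem 1, this change lowers the connectivity needed for a fixed small error from order $n^{1/2}$ to order $n^{1/3}$.

## VI. Conclusions and Future Work

For identical generators and equally many inverters with a common admissible law, the best worst-case accuracy of CoI shaping is given by (1). Each additional controller state lowers the required connectivity. A logarithmic number of states reaches the order $\ln^2n$, which neither communication nor knowledge of the network can improve within linear control. The results are worst-case and asymptotic in $n$, the constants are not optimized, and the layered networks are not meant to resemble a particular grid.

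Open questions include: (i) the corresponding rates for heterogeneous generators or inverter-specific laws; (ii) the rates for planar networks; and (iii) whether nonlinear control can pass the $\ln^2n$ limit.
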